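# The cost of coupling adjacent levels in multilevel approximate Bayesian computation with a black-box simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel approximate Bayesian computation (ABC) combines posteriors over a sequence of acceptance thresholds. Its predicted gain requires nearby pairs of parameters, drawn from adjacent posteriors, at about the cost of one ordinary sample. In this study, we determine what such a pair costs when the simulator is a black box and both marginals must be correct for every simulator. We consider $M$ parameters with a uniform prior on a box, and nearby posteriors with bounded densities and a fixed ratio of acceptance rates. Allow the expected cost of $m$ ordinary samples, and set aside a term measuring the difference between the posteriors. If the simulator can be rerun at chosen parameters, the smallest mean distance within a pair has order $1/m$. If only the samples accepted by ABC rejection are available, it has order $m^{-1/M}$ for $M\ge2$ and, in the worst case, $(\log m)^2/m$ for $M=1$. For $M=1,2$ these rates improve on the optimal matching of fixed batches. Under power-law assumptions on acceptance rates and bias, we deduce that strong couplings exist, but that independent, unbiased level corrections improve on ABC rejection by at most a constant factor.

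# Author Summary

Multilevel inference for reaction rate parameters is designed around pairs of similar samples from a crude posterior and a more accurate one. We give two algorithms that generate such pairs without bias, using no knowledge of the reaction network. We prove that each has the best possible order of accuracy among algorithms with the same access to the simulator. We also show that the extra simulations needed to bring a pair together cancel the saving that the pair was meant to provide.

# Introduction

The likelihood of a stochastic biochemical reaction network is usually intractable, so rate parameters are often inferred by *approximate Bayesian computation* (ABC). A parameter drawn from the prior is accepted when its simulated data fall within a threshold, $\epsilon$, of the observations. Reducing $\epsilon$ reduces the bias and raises the cost [1].

Warne, Baker and Simpson [2] proposed applying *multilevel Monte Carlo* [3] to thresholds $\epsilon_\ell=\epsilon_0K^{-\ell}$. Their analysis assumes weak order $\alpha$, strong order $\beta$, and that a coupled pair costs $O(\epsilon_\ell^{-\gamma})$, the same order as one accepted sample. It predicts a gain of order $h^{-\beta/\alpha}$ at error $h$. From experiments on mono-molecular chains, they suggest that $\beta/\alpha$ may be inversely proportional to the number of reactions, $M$.

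However, a strong order is a property of a joint distribution, and some algorithm has to sample that distribution. Their later paper [4] regards a true strong coupling as difficult and possibly unattainable. It matches empirical marginal quantiles instead, which can add bias. Jasra et al. [5] replace coupling by importance sampling. We therefore ask: *how many simulations are needed to draw a close pair from adjacent ABC posteriors with exactly the right marginals?*

The established way to couple two continuous distributions from samples is to match two batches optimally and return a random matched pair [6]. This preserves both marginals. For two uniform batches of size $m$, the mean distance has order $m^{-1/2}$ in dimension one, $\sqrt{(\log m)/m}$ in dimension two, and $m^{-1/M}$ in dimension $M\ge3$ [7, 8]. The closest formulation to ours is the recent preprint [9]. It studies exact couplings from two sample streams on a countable alphabet, with limits on the expected and maximal numbers of draws. Our parameter space is continuous, so independent samples never coincide and the error is a distance.

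We prove matching upper and lower bounds for two kinds of access to the simulator. With accepted samples alone, random stopping beats batch matching in dimensions one and two, and cannot improve its order in higher dimensions. Rerunning the simulator removes the dependence of the rate on dimension.

Several ingredients are known. The gambler's ruin walk below is used in the Bernoulli factories of Huber [10], and its ruin probability is the generalized Barker function of Agrawal et al. [11]. We claim no novelty for coupling two coins; see also [9]. Dyadic transport bounds are standard [12], and our simplest lower bound adapts the sequential information inequality of Wolfowitz [13].

# Methods

In this section, we define the coupling problem and present two algorithms for it.

## Adjacent ABC posteriors

We take the prior to be uniform on $\Theta=[0,1]^M$, as in the examples of [2] after rescaling. A *simulator*, called at $\theta\in\Theta$, returns an independent realization of the distance, $\rho$, between simulated and observed data.

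Fix a level $\ell\geq 1$. A call is a *hit* if $\rho<\epsilon_\ell$, a *near hit* if $\epsilon_\ell\le\rho<\epsilon_{\ell-1}$, and a *miss* otherwise. Let $a(\theta)$ and $b(\theta)$ be the probabilities of a hit and a near hit, and put

$$p_\ell=\int a\,\mathrm d\theta,\qquad p_{\ell-1}=\int(a+b)\,\mathrm d\theta,\qquad \kappa=\frac{p_\ell}{p_{\ell-1}},\qquad w=\frac a{a+b},$$

with $w=0$ where $a+b=0$. We consider only simulators with $0<\kappa<1$.

The fine posterior, $\mu$, has density $a/p_\ell$. The coarse posterior, $\nu$, has density $(a+b)/p_{\ell-1}$. If $\sigma$ is the distribution of $\theta$ given a near hit, then

$$\nu=\kappa\mu+(1-\kappa)\sigma,\qquad \frac{\mathrm d\mu}{\mathrm d\nu}=\frac w\kappa,\qquad\frac{\mathrm d\sigma}{\mathrm d\nu}=\frac{1-w}{1-\kappa}.\tag{1}$$

We write $\mu f=\int f\,\mathrm d\mu$, and $\|\mu-\nu\|_1$ for the $L^1$ distance between the densities.

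## Couplers and their cost

A *coupler* is a randomized algorithm that calls the simulator at adaptively chosen parameters, stops almost surely, and returns $(X,Y)\in\Theta^2$. It is *exact* if $X\sim\mu$ and $Y\sim\nu$ for every simulator. Its *effort* is $p_\ell$ times its expected number of calls, so one ordinary sample from $\mu$ has effort one. Its *strong error* is $\mathbb E|X-Y|_1$.

A *rejection coupler* has less access. It runs ABC rejection at threshold $\epsilon_{\ell-1}$ and sees only the accepted parameters and their distances. If it reads $N$ accepted samples, its effort is $\kappa\,\mathbb EN$ by Wald's identity. It can draw from $\nu$ by reading one sample, and from $\mu$ by waiting for a hit.

For a single pair, the sampler of [2, Algorithm 3] is an exact rejection coupler. It uses a coarse sample twice if that sample is a hit, and otherwise draws an independent fine sample. Its strong error is $(1-\kappa)\iint|x-y|_1\,\mu(\mathrm dx)\sigma(\mathrm dy)$, which does not vanish even when $\mu=\nu$.

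## The comparison walk

Both algorithms compare two coins of unknown bias. A *round* flips each coin once. The *comparison walk with barrier $n$* starts at $1$. After each round it moves up if only the first coin shows heads, moves down if only the second does, and otherwise stays still. It stops on reaching $0$ or $n$. In particular, it stops immediately when $n=1$.

## Coupling by repeated simulation

The *coin at $\theta$* calls the simulator at $\theta$ until the result is not a miss, and shows heads for a hit. Its bias is $w(\theta)$.

**Algorithm 1** Coupling by repeated simulation, for an integer $m\ge1$

1. Draw $Y'$ by ABC rejection at threshold $\epsilon_{\ell-1}$. If it is a hit, return $(Y',Y')$.
2. Draw $X$ by ABC rejection at threshold $\epsilon_\ell$.
3. Run the comparison walk with barrier $m$, using the coin at $X$ first and the coin at $Y'$ second.
4. If the walk stops at $0$, return $(X,X)$. Otherwise return $(X,Y')$.

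The case $m=1$ is the sampler of [2].

## Coupling from accepted samples

Let $\mathcal P_0=\{\Theta\}$. Form the partition $\mathcal P_{i+1}$ by halving every cell of $\mathcal P_i$, cycling through the coordinates. Thus $\mathcal P_i$ has $2^i$ cells. Define the dyadic distance

$$\Delta(\mu,\nu)=\sum_{i\ge1}2^{-i/M}\sum_{Q\in\mathcal P_i}|\mu(Q)-\nu(Q)|\ \le\ 2M\|\mu-\nu\|_1.\tag{2}$$

For a cell $Q$ with halves $Q^+$ and $Q^-$, the *$\mu$-coin* draws from $\mu$ until a sample lands in $Q$. It shows heads if that sample is in $Q^+$. The *$\nu$-coin* is defined in the same way.

**Algorithm 2** Dyadic rejection coupler, with depth $J$ and barriers $n_0,\dots,n_{J-1}$

1. Set $Q\leftarrow\Theta$.
2. For $i=0,\dots,J-1$, perform steps 2.1–2.4.
   - 2.1 Flip the two coins of $Q$. Each selects $Q^+$ on heads and $Q^-$ on tails.
   - 2.2 If the selections differ, run the comparison walk with barrier $n_i$, using first the coin that showed heads. If it stops at $0$, change the $\nu$-selection to the $\mu$-selection.
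   - 2.3 If the selections still differ, return fresh draws from $\mu$ and $\nu$, each conditioned on its selected half.
   - 2.4 Replace $Q$ by the common selection.
3. Return fresh draws from $\mu(\cdot\,|\,Q)$ and $\nu(\cdot\,|\,Q)$.

All conditioning is done by rejection.

## Assumptions

Theorems 1–3 concern a single level and involve no limit in $\epsilon_\ell$. For the two corollaries, let $\mu_\ell$ be the posterior at threshold $\epsilon_\ell=\epsilon_0K^{-\ell}$, where $K>1$. We assume that, for some $\alpha,\gamma>0$:

1. the $p_\ell$ decrease strictly, and $p_\ell/\epsilon_\ell^\gamma$ has a finite positive limit;
2. $\|\mu_\ell-\mu_\infty\|_1=O(\epsilon_\ell^\alpha)$ for a distribution $\mu_\infty$;
3. the densities of the $\mu_\ell$ are uniformly bounded.

This is the usual regime for data with a smooth density, where $\alpha=2$ and $\gamma$ is the dimension of the data; compare [1]. For finitely many noise-free integer observations, $p_\ell$ is eventually constant. In that case the theorems apply at the levels with $\kappa<1$, but the corollaries do not apply.

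# Results

In this section, we state the bounds for each type of coupler and then apply them to the multilevel estimator. Detailed proofs are in Appendices S1–S5.

## Performance with repeated simulation

**Theorem 1.**

(a) *Algorithm 1 is exact. For every simulator its effort is at most $m$, and*

$$\mathbb P(X\ne Y)\le\|\mu-\nu\|_1+\frac{1-\kappa}m.\tag{3}$$

(b) *Let $f:\Theta\to[0,1]$ be measurable. Suppose that an algorithm with the same access as a coupler returns $T\in[-1,1]$, and that $|\mathbb ET-(\mu f-\nu f)|\le\tau$ for every simulator. Consider any simulator for which the density of $\mu$ is at most $\Lambda$ and the effort is at most $m$, where $m\ge1$. Then*

$$\operatorname{Var}T+\tau\ge\frac{B^2}{64\Lambda m},\qquad B=\int(1-w)\,|f-\mu f|\,\mathrm d\mu.\tag{4}$$

The strong error is at most $M\,\mathbb P(X\neq Y)$. Conversely, for an exact coupler take $f(\theta)=\theta_1$, $T=X_1-Y_1$ and $\tau=0$. Then $\operatorname{Var}T\le\mathbb E|X-Y|_1$, so the order $1/m$ cannot be improved when $B>0$.

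The lower bound holds at each individual simulator, including the simulator of any particular reaction network. It also shows that permitting a bias much smaller than $1/m$ does not help.

## Performance with accepted samples only

Put

$$\mathcal E_1(m)=\frac{(\log m)^2}m,\qquad\mathcal E_M(m)=m^{-1/M}\quad(M\ge2).$$

**Theorem 2.**

(a) *There is an absolute constant $C$ with the following property. For $m\ge4$, the parameters of Algorithm 2 can be chosen, depending only on $m$ and $M$, so that it is exact and, for every simulator, has effort at most $m$ and*

$$\mathbb E|X-Y|_1\le2M\Delta(\mu,\nu)+CM\,\mathcal E_M(m).\tag{5}$$

(b) *Consider any exact rejection coupler, and any simulator for which the density of $\nu$ is at most $\Lambda$ and the effort is at most $m<\infty$. Then $\mathbb P(X=Y)\le\kappa$ and*

$$\mathbb E|X-Y|_1\ge\frac{(1-\kappa)M}{4e}\left(\frac{\kappa(1-\kappa)}{\Lambda m}\right)^{1/M}.\tag{6}$$

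Thus the sampler of [2] already has the largest possible probability of coincidence among exact rejection couplers of finite effort. For $M\ge2$, Equation (6) matches the last term of Equation (5) in both $m$ and $M$. For $M=1$ it leaves a gap of two logarithms. Both are necessary in a guarantee that covers all simulators.

**Theorem 3.** *Let $M=1$, and fix $\kappa\in(0,1)$ and $A\ge0$. There are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. If an exact rejection coupler has effort at most $m$ for every simulator, then*

$$\mathbb E|X-Y|\ge A\,\Delta(\mu,\nu)+c\,\frac{(\log m)^2}m\tag{7}$$

*for some simulator with acceptance ratio $\kappa$ and both posterior densities in $[1/2,2]$.*

Table 1 compares the algorithms with batch matching.

**Table 1. Orders of strong error attained at effort $m$ when $\mu=\nu$ is uniform.**

| Method | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
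| Optimal matching of batches [6–8] | $m^{-1/2}$ | $\sqrt{(\log m)/m}$ | $m^{-1/M}$ |
| Algorithm 2, accepted samples only | $(\log m)^2/m$ | $m^{-1/2}$ | $m^{-1/M}$ |
| Algorithm 1, repeated simulation | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ |

## The cost of a strong order

**Corollary 1.** *Under Assumptions 1–3, let $0<\beta\le\alpha$. The least expected number of simulations for an exact pair with strong error $O(\epsilon_\ell^\beta)$ has order*

$$\epsilon_\ell^{-\gamma-\beta}\ \text{ for general couplers},\qquad\epsilon_\ell^{-\gamma-M\beta}\ \text{ for rejection couplers with }M\ge2.$$

*For rejection couplers with $M=1$, the order lies between $\epsilon_\ell^{-\gamma-\beta}$ and $\epsilon_\ell^{-\gamma-\beta}\log^2(1/\epsilon_\ell)$. The lower bounds hold for every $\beta>0$.*

*Proof.* We have $\kappa\to K^{-\gamma}$ and $\|\mu-\nu\|_1=O(\epsilon_\ell^\alpha)$. The upper bounds follow from Equations (2), (3) and (5).

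By Equation (1), $\int|w-\kappa|\,\mathrm d\mu\le\kappa^{-1}\int|w-\kappa|\,\mathrm d\nu=\|\mu-\nu\|_1$. Hence

$$B\longrightarrow(1-K^{-\gamma})\int|f-\mu_\infty f|\,\mathrm d\mu_\infty.\tag{8}$$

The limit is positive for $f(\theta)=\theta_1$. The lower bounds now follow from Equations (4) and (6). ∎

In this regime, no exact coupler has both a positive strong order and cost $O(\epsilon_\ell^{-\gamma})$. The second and third assumptions of [2] therefore cannot hold together for such a coupler.

The suggested dependence on $M$ does have a precise counterpart. For $M\ge2$ and effort $\epsilon_\ell^{-s}$, where $0<s\le M\alpha$, the best strong order of an exact rejection coupler is $s/M$.

## Computational gain

Let $f:\Theta\to[0,1]$ be non-constant under $\mu_\infty$. An example is the indicator function defining a nontrivial value of the posterior cumulative distribution function. Write $V_\ell$ for the variance of $f$ under $\mu_\ell$.

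Consider an estimator $T_0+\dots+T_L$ with independent terms in $[-1,1]$. Suppose that, for every simulator, $T_0$ is unbiased for $\mu_0f$ and $T_\ell$ is unbiased for $\mu_\ell f-\mu_{\ell-1}f$. Each term may average many pairs, which need not be independent of one another. Let $v_\ell$ be its variance and $c_\ell<\infty$ its expected number of simulations.

For ABC rejection at threshold $\epsilon_L$, variance times expected cost equals $V_L/p_L$ at every sample size. The gain at equal variance is therefore

$$G_L=\frac{V_L/p_L}{\left(\sum_\ell v_\ell\right)\left(\sum_\ell c_\ell\right)}.$$

**Corollary 2.** *Under Assumptions 1–3, every sequence of such black-box estimators has $\limsup_LG_L<\infty$. Suppose further that each $T_\ell$ uses only samples accepted by ABC rejection at threshold $\epsilon_{\ell-1}$, or at $\epsilon_0$ when $\ell=0$. Then $G_L\le1$ whenever $V_L>0$, and*

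$$\limsup_{L\to\infty}G_L\le\frac{1-K^{-\gamma/2}}{1+K^{-\gamma/2}}.\tag{9}$$

For $K=\gamma=2$, the right-hand side is $1/3$. The timings in [2] make a different comparison, between runs whose sample sizes are set by separate rules for a common target error. We have not repeated those experiments.

# Conclusion

Adjacent ABC posteriors can be coupled exactly and closely. Under Assumptions 1–3, every strong order up to $\alpha$ is attainable. The cheapest such pair costs an extra factor of order $\epsilon_\ell^{-\beta}$. At the finest level, where $\epsilon_L^\alpha$ has order $h$, this is the factor $h^{-\beta/\alpha}$ that the coupling was intended to save. With accepted samples alone and $M\ge2$, the extra factor is $\epsilon_\ell^{-M\beta}$.

These conclusions concern black-box algorithms. They do not cover methods that use the structure of the network, control the simulator's random numbers, or substitute cheaper approximate simulations [14]. Corollary 2 also does not cover the dependent level corrections of [4, 5].

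We leave two questions open. One is the best rate for a rejection coupler at a single fixed simulator with $M=1$. The other is how the rates change when $\Delta$ in Equation (5) is replaced by the Wasserstein distance.

## References

1. Barber S, Voss J, Webster M. The rate of convergence for approximate Bayesian computation. Electronic Journal of Statistics. 2015;9:80–105.
2. Warne DJ, Baker RE, Simpson MJ. Accelerating computational Bayesian inference for stochastic biochemical reaction network models using multilevel Monte Carlo sampling. Preprint. 2016.
3. Giles MB. Multilevel Monte Carlo path simulation. Operations Research. 2008;56:607–617.
4. Warne DJ, Baker RE, Simpson MJ. Multilevel rejection sampling for approximate Bayesian computation. Computational Statistics & Data Analysis. 2018;124:71–86.
5. Jasra A, Jo S, Nott D, Shoemaker C, Tempone R. Multilevel Monte Carlo in approximate Bayesian computation. arXiv:1702.03628.
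6. Fatras K, Zine Y, Flamary R, Gribonval R, Courty N. Learning with minibatch Wasserstein: asymptotic and gradient properties. Proceedings of AISTATS. 2020.
7. Ajtai M, Komlós J, Tusnády G. On optimal matchings. Combinatorica. 1984;4:259–264.
8. Bobkov SG, Ledoux M. A simple Fourier analytic proof of the AKT optimal matching theorem. Annals of Applied Probability. 2021;31:2567–2584.
9. Sample-only coupling with a retained draw. Preprint. arXiv:2612.50499.
10. Huber M. Optimal linear Bernoulli factories for small mean problems. arXiv:1507.00843.
11. Agrawal S, Vats D, Łatuszyński K, Roberts GO. Optimal scaling of MCMC beyond Metropolis. arXiv:2104.02020.
12. Weed J, Bach F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli. 2019;25:2620–2648.
13. Wolfowitz J. The efficiency of sequential estimates and Wald's equation for sequential processes. Annals of Mathematical Statistics. 1947;18:215–230.
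14. Warne DJ, Prescott TP, Baker RE, Simpson MJ. Multifidelity multilevel Monte Carlo to accelerate approximate Bayesian parameter inference for partially observed stochastic processes. arXiv:2110.14082.

# Supporting Information

## S1. The comparison walk and Algorithm 1

For coins with biases $r_1$ and $r_2$, the walk moves up with probability $u=r_1(1-r_2)$ and down with probability $d=r_2(1-r_1)$. Let $\eta(u,d)$ be its probability of stopping at $n$, and let $R(u,d)$ be its expected number of rounds.

**Lemma 1.** *If $u+d>0$, then*

$$u\,[1-\eta(u,d)]=d\,[1-\eta(d,u)],\tag{10}$$

$$u\,\eta(u,d)+d\,\eta(d,u)\le|u-d|+\frac{2\min(u,d)}n,\tag{11}$$

$$u\,R(u,d)+d\,R(d,u)=n-1.\tag{12}$$

*Proof.* The gambler's ruin formula gives $\eta(u,d)=u^{n-1}/\Sigma$, where $\Sigma=\sum_{i=0}^{n-1}u^id^{n-1-i}$. Equation (10) follows from $u^n-d^n=(u-d)\Sigma$. Equation (11) follows from
$$u^n+d^n=|u^n-d^n|+2\min(u,d)^n,\qquad \Sigma\ge n\min(u,d)^{n-1}.$$

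Optional stopping gives $(u-d)R(u,d)=n\eta(u,d)-1$. Combining this with the same identity for $(d,u)$ and with Equation (10) proves Equation (12) when $u\ne d$. When $u=d$, we have $R=(n-1)/(2u)$. ∎

When $u=d=0$, neither algorithm starts the walk, almost surely.

*Proof of Theorem 1(a).* The first output has distribution $\mu$ whether or not the algorithm stops at step 1. By Equation (1), the distribution of $(X,Y')$, restricted to the event that step 3 is reached, is

$$\kappa^{-1}u\,\nu(\mathrm dx)\nu(\mathrm dy),\qquad u=w(x)(1-w(y)).$$

Exchanging $x$ and $y$ exchanges $u$ and $d$. By Equation (10), the further restriction to the event that the walk stops at $0$ is symmetric. Replacing $Y'$ by $X$ on that event therefore preserves the distribution, $\nu$, of the second output. This proves exactness.

Symmetrizing and applying Equation (11) gives

$$\mathbb P(X\ne Y)\le\frac1{2\kappa}\iint\left(|w(x)-w(y)|+\frac{2u}m\right)\nu(\mathrm dx)\nu(\mathrm dy).$$

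The first term integrates to at most $2\int|w-\kappa|\,\mathrm d\nu=2\kappa\|\mu-\nu\|_1$. The integral of $u$ is $\kappa(1-\kappa)$. This proves Equation (3).

Steps 1 and 2 have total effort $\kappa+(1-\kappa)=1$. A flip of the coin at $\theta$ takes $1/(a+b)(\theta)$ calls on average, and $\int(a+b)^{-1}\,\mathrm d\nu\le1/p_{\ell-1}$. By Wald's identity, symmetrization and Equation (12), the expected number of calls in step 3 is at most

$$\frac{m-1}{2\kappa}\cdot\frac2{p_{\ell-1}}=\frac{m-1}{p_\ell}.$$

The total effort is therefore at most $m$. ∎

## S2. Analysis of Algorithm 2

*Proof of Theorem 2(a).* At a cell $Q$, put $r_1=\mu(Q^+|Q)$ and $r_2=\nu(Q^+|Q)$, and define $u,d$ as in Appendix S1.

**Exactness.** The $\mu$-selection is $Q^+$ with probability $r_1$. By Equation (10), the final $\nu$-selection is $Q^+$ with probability

$$r_2+u[1-\eta(u,d)]-d[1-\eta(d,u)]=r_2.$$

In particular, neither side selects a half to which it gives zero mass. Backward induction on depth shows that, given that $Q$ is reached, the outputs have distributions $\mu(\cdot|Q)$ and $\nu(\cdot|Q)$. This proves exactness. If $Q$ is reached, both outputs lie in $Q$. Hence the probability of reaching it satisfies

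$$\omega(Q)\le\min\{\mu(Q),\nu(Q)\}.\tag{13}$$

**Effort.** Each unconditioned draw from $\mu$ or $\nu$ has effort at most one. By Equation (12), a visit to $Q\in\mathcal P_i$ uses at most $n_i$ rounds on average, including the first. A round uses $1/\mu(Q)+1/\nu(Q)$ draws on average. By Equation (13), the cell contributes at most $2n_i$ to the effort.

The final draw of $X$ is conditioned on a given cell $Q$ with probability at most $\mu(Q)$, and then needs $1/\mu(Q)$ draws on average. The same argument applies to $Y$. There are fewer than $2^{J+1}$ cells of depth at most $J$, so

$$\text{effort}\le2\sum_{i<J}2^in_i+2^{J+2}.\tag{14}$$

**Strong error.** Since $ud\le1/16$, we have $\min(u,d)\le1/4$. By Equation (11), the selections separate at $Q\in\mathcal P_i$ with probability at most $\omega(Q)(|r_1-r_2|+1/(2n_i))$. Moreover,

$$\mu(Q)(r_1-r_2)=(1-r_2)[\mu(Q^+)-\nu(Q^+)]-r_2[\mu(Q^-)-\nu(Q^-)].$$

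The probability of separation at depth $i$ is therefore at most

$$\sum_{Q\in\mathcal P_{i+1}}|\mu(Q)-\nu(Q)|+\frac1{2n_i}.$$

A cell of $\mathcal P_i$ has $\ell_1$-diameter at most $M2^{-\lfloor i/M\rfloor}\le2M2^{-(i+1)/M}$. Consequently,

$$\mathbb E|X-Y|_1\le2M\left(\Delta(\mu,\nu)+\sum_{i<J}\frac{2^{-i/M}}{n_i}+2^{-J/M}\right).\tag{15}$$

For $M\ge2$, take $n_i=\lceil2^{3(J-i)/4}\rceil$. The bound in Equation (14) is $O(2^J)$. Since $1/M-3/4\le-1/4$, the last two terms in the bracket of Equation (15) sum to $O(2^{-J/M})$. Both constants are absolute.

For $M=1$, take $n_i=2^{J-i}$. The bound in Equation (14) is $(2J+4)2^J$, and the last two terms in the bracket sum to $(J+1)2^{-J}$.

In each case, choose the largest $J$ for which the bound in Equation (14) is at most $m$. This gives Equation (5). ∎

## S3. Lower bounds by perturbing the simulator

Suppose an algorithm makes observations $Z_1,\dots,Z_N$, with $\mathbb EN<\infty$. Let $g$ be bounded, and suppose each $g(Z_i)$ has conditional mean zero given the past. For a general coupler, the past includes the parameter chosen for call $i$.

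Let $\mathbb E_t$ denote expectation when the conditional distribution of each observation is multiplied by $1+tg$, and suppose the algorithm still stops almost surely. Put

$$S=\sum_{i\le N}g(Z_i),\qquad\mathcal I=\mathbb E\sum_{i\le N}g(Z_i)^2.$$

The stopped martingale is bounded in $L^2$, so $\mathbb ES=0$ and $\mathbb ES^2=\mathcal I$.

**Lemma 2.** *For any output $T\in[-1,1]$ and $|t|\,\|g\|_\infty\le1/2$,*

$$\big|\mathbb E_tT-\mathbb ET-t\,\mathbb E[TS]\big|\le2t^2\mathcal I,\qquad|\mathbb E[TS]|\le\sqrt{\mathcal I\operatorname{Var}T}.$$

*In particular, the derivative of $\mathbb E_tT$ at zero is $\mathbb E[TS]$.*

*Proof.* We have $z\ge1+\log z$ for $z>0$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The likelihood ratio therefore satisfies

$$\prod_{i\le N}(1+tg(Z_i))\ge1+tS-t^2\sum_{i\le N}g(Z_i)^2.$$

Multiply by $1+T$ and by $1-T$ in turn, and take expectations. This gives the first inequality. The second is the Cauchy–Schwarz inequality. ∎

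*Proof of Theorem 1(b).* Let $s=\operatorname{sign}(f-\mu f)$. Take $g=s(1-w)$ on a hit, $g=-sw$ on a near hit, and $g=0$ on a miss. Then $|g|\le1$. Since $bw=a(1-w)$,

$$\mathbb E[g\,|\,\theta]=0,\qquad\mathbb E[g^2|\,\theta]=a(1-w)\le\Lambda p_\ell.$$

Hence $\mathcal I\le\Lambda m$. The perturbation leaves $\nu$ unchanged. For $0\le t\le1/2$, it increases $\mu f$ by

$$\frac{tB}{1+t\int s(1-w)\,\mathrm d\mu}\ge\frac{2tB}3.$$

With $v=\operatorname{Var}T$, Lemma 2 gives

$$\frac{2tB}3-2\tau\le t\sqrt{v\Lambda m}+2t^2\Lambda m.\tag{16}$$

Suppose that $v+\tau<B^2/(64\Lambda m)$. Increasing $\tau$ slightly if necessary, we may assume $\tau>0$. Take $t=6\tau/B$, which is below $1/2$ because $B\le1\le\Lambda m$. The left side of Equation (16) is $2\tau$. The right side is less than $3\tau/4+9\tau/8<2\tau$, a contradiction. ∎

For a rejection coupler, we apply Lemma 2 to the accepted samples. Let $g$ be a bounded function of the parameter and its label, hit or near hit, with mean zero over accepted samples. The perturbed distribution is produced by another simulator: multiply the two acceptance probabilities by the corresponding values of $(1+tg)/2$, keeping the distribution of $\rho$ within each label. The common factor $1/2$ does not affect accepted samples.

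*Proof of Theorem 2(b).* For a Borel set $U$, let $N_U$ count the near hits read in $U$. Take $g=\mathbb 1_U-\sigma(U)$ on near hits and $g=0$ on hits, so that $S=N_U-\sigma(U)N_\Theta$.

This perturbation leaves $\mu$ unchanged and increases $\nu(U)$ by $t(1-\kappa)\sigma(U)(1-\sigma(U))$. Exactness and Lemma 2 give, for every Borel set $U'$,

$$\mathbb E[\mathbb 1_{U'}(X)N_U]=\mathbb E[\mathbb 1_{U'}(X)N_\Theta]\,\sigma(U),\tag{17}$$

$$\mathbb E[\mathbb 1_U(Y)N_U]\ge\mathbb E[\mathbb 1_U(Y)S]=(1-\kappa)\sigma(U)(1-\sigma(U)).\tag{18}$$

Sum Equation (18) over $U\in\mathcal P_i$ and let $i\to\infty$. The right side tends to $1-\kappa$, since $\sigma$ has a density. By dominated convergence, the left side tends to the expected number of near hits equal to $Y$. The near hits are almost surely distinct. Hence $Y$ is one of them with probability at least $1-\kappa$.

Equation (17) states that two finite measures on $\Theta^2$ agree on rectangles. They therefore agree on $\{(x,z):|x-z|_1\le r\}$. Now $\mathbb EN_\Theta\le(1-\kappa)m/\kappa$, and the density of $\sigma$ is at most $\Lambda/(1-\kappa)$. So the expected number of near hits within distance $r$ of $X$ is at most $\Lambda m(2r)^M/(\kappa M!)$. It follows that

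$$\mathbb P(|X-Y|_1>r)\ge1-\kappa-\frac{\Lambda m(2r)^M}{\kappa M!}.$$

Taking $r=0$ proves $\mathbb P(X=Y)\le\kappa$. Integrating up to the zero of the right side gives

$$\mathbb E|X-Y|_1\ge\frac{(1-\kappa)M}{2(M+1)}\left(\frac{\kappa(1-\kappa)M!}{\Lambda m}\right)^{1/M}.$$

Equation (6) follows from $(M!)^{1/M}\ge M/e$. ∎

## S4. Necessity of the squared logarithm

*Proof of Theorem 3.* As in lower bounds for optimal matching [7], we combine test functions at many scales. The additional difficulty is that a coupler can choose both when to stop and where to place its output. We use exactness to control this choice through a fourth moment.

Below, the constants $c,C>0$ depend only on $\kappa$, and $m$ is sufficiently large.

**A random simulator.** Put

$$n=m/\kappa,\qquad J=\lfloor\tfrac12\log_2n\rfloor,\qquad\delta=\zeta J/n,$$

where $\zeta\in(0,1]$ will be chosen last. The symbol $I$ ranges over the dyadic intervals of lengths $2^{-j}$, $0\le j<J$. Let $H_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. Put $t_I=\delta/|I|$.

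Take independent variables $\xi_I$, uniform on $\{-2,-1,0,1,2\}$, and define

$$s_\xi(\theta)=\prod_I\big(1+\tanh(t_I\xi_I)H_I(\theta)\big).$$

This is a probability density. Its average over a cell of $\mathcal P_i$ is the partial product over scales $j<\min(i,J)$. Since $\delta2^J\le J/\sqrt n\to0$, that product differs from one by at most $C\delta2^{\min(i,J)}$. In particular, $1/2\le s_\xi\le2$.

Use the simulator with $a=\kappa/2$ and $b=(1-\kappa)s_\xi/2$, where $\rho$ takes one fixed value for each of the three outcomes. Then $\mu$ is uniform and $\sigma$ has density $s_\xi$. For every $\xi$,

$$\Delta(\mu,\nu)\le CJ\delta,\qquad\mathbb E[N\,|\,\xi]\le n.\tag{19}$$

From now on, expectations also average over $\xi$. Let $\mathcal F$ be generated by the samples read and the coupler's own randomness. Write

$$\hat\xi_I=\mathbb E[\xi_I|\mathcal F],\qquad\chi_I=\mathbb 1_I(X)+\mathbb 1_I(Y),\qquad D=|X-Y|.$$

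**Step 1: a contribution from every scale.** Let $\psi_I$ be one period of the sine function on $I$, positive on the left half and zero outside $I$. Then $\int\psi_I=0$ and $\int\psi_IH_I=2|I|/\pi$.

Averaging $s_\xi$ over all coefficients except $\xi_I$ leaves $1+\tanh(t_I\xi_I)H_I$. Since $X$ and $Y$ are $\mathcal F$-measurable, exactness gives

$$\mathbb E\big[\hat\xi_I(\psi_I(Y)-\psi_I(X))\big]=(1-\kappa)\frac{2|I|}\pi\,\mathbb E[\xi_I\tanh(t_I\xi_I)]\ge c\delta.$$

Multiply by $|I|$ and sum over $I$. We have $\sum_I|I|=J$ and

$$|I|\,|\psi_I(Y)-\psi_I(X)|\le2\pi\chi_I\min(|I|,D).$$

Hölder's inequality now gives

$$cJ\delta\le\Big(\mathbb E\sum_I\chi_I|I|\,\hat\xi_I^4\Big)^{1/4}\Big(\mathbb E\sum_I\chi_I|I|^{-1/3}\min(|I|,D)^{4/3}\Big)^{3/4}.$$

At each scale the $\chi_I$ sum to two. Splitting the second sum at $|I|=D$ bounds it by two geometric series with total at most $CD$. Hence

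$$cJ\delta\le\Big(\mathbb E\sum_I\chi_I|I|\,\hat\xi_I^4\Big)^{1/4}(\mathbb ED)^{3/4}.\tag{20}$$

**Step 2: a fourth-moment bound at the output.** Let $N_I$ count the near hits read in $I$. Let $x_I$ be $t_I$ times the sum of $H_I$ over those near hits.

The stopping rule contributes no factor depending on $\xi$ to the likelihood. Since $1\pm\tanh z=e^{\pm z}/\cosh z$, the likelihood factorizes over $I$, and

$$\mathbb P(\xi_I=k\,|\,\mathcal F)\propto e^{kx_I}\cosh(kt_I)^{-N_I}.$$

Define $q(0)=6$, $q(\pm1)=-4$ and $q(\pm2)=1$, and put $\hat q_I=\mathbb E[q(\xi_I)|\mathcal F]$. The variable $q(\xi_I)$ has mean zero. The mass $\nu(I)$ depends only on coefficients of intervals strictly containing $I$. Exactness therefore gives

$$\mathbb E[\chi_I\hat q_I]=\mathbb E\big[q(\xi_I)(\mu(I)+\nu(I))\big]=0.\tag{21}$$

We claim that, pointwise,

$$\hat\xi_I^4\le5120\left(\hat q_I+65\min(1,N_It_I^2)^2\right).\tag{22}$$

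Put $z=N_It_I^2$. If $z>1/4$, the claim follows from $|\hat\xi_I|\le2$ and $\hat q_I\ge-4$.

Suppose $z\le1/4$. Write $x=x_I$, $y=\cosh x-1$ and $\lambda_k=\cosh(kt_I)^{-N_I}$. The normalizing constant of the conditional distribution is

$$Z=1+2\lambda_1\cosh x+2\lambda_2\cosh2x,\qquad 1\le Z\le5(1+y)^2.$$

Using $\cosh2x=1+4y+2y^2$, we find

$$Z\hat q_I=4\lambda_2y^2-8(\lambda_1-\lambda_2)y+(6-8\lambda_1+2\lambda_2).$$

The inequality $\cosh2t\le\cosh^4t$ gives $\lambda_2\ge\lambda_1^4$. The last bracket is thus nonnegative, because $3+\lambda_1^4\ge4\lambda_1$. Also $\lambda_1\le 1$ and $\lambda_2\ge e^{-2z}\ge1-2z\ge 1/2$. Hence $Z\hat q_I\ge2y^2-16zy\ge y^2-64z^2$, and

$$\hat q_I+64z^2\ge\frac15\left(\frac y{1+y}\right)^2.$$

On the other hand,

$$|\hat\xi_I|=\frac{|2\lambda_1\sinh x+4\lambda_2\sinh2x|}Z\le4\tanh|x|,\qquad\tanh^2x\le\frac{2y}{1+y}.$$

Thus $\hat\xi_I^4\le1024\,(y/(1+y))^2$, which proves Equation (22). Together, Equations (21) and (22) give

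$$\mathbb E[\chi_I\hat\xi_I^4]\le C\,\mathbb E\big[\chi_I\min(1,N_It_I^2)^2\big].\tag{23}$$

**Step 3: all scales share one budget.** Given $\xi$, an accepted sample is a near hit in $I$ with probability at most $2|I|$. Since $1+2|I|(e-1)\le e^{4|I|}$, optional stopping for a nonnegative supermartingale gives

$$\mathbb E\exp(N_I-4|I|N)\le1.$$

Let $\Gamma=\max_I(N_I-4|I|N)_+$. There are $2^J-1$ intervals, so $\mathbb Ee^\Gamma\le2^J$ and $\mathbb E\Gamma\le J$. With $W=4N+2^J\Gamma$, we have $N_I\le|I|W$ for every $I$, and $\mathbb EW\le4n+J2^J\le5n$.

For any $z\ge0$, splitting the sum at $2^{-j}=z$ shows that $\sum_{j\ge0}2^{-j}\min(1,2^jz)^2\le4z$. Apply this with $z=W\delta^2$, noting that $N_It_I^2\le W\delta^2/|I|$. Equation (23) yields

$$\mathbb E\sum_I\chi_I|I|\,\hat\xi_I^4\le Cn\delta^2=C\zeta J\delta.\tag{24}$$

**Step 4: completion.** Equations (20) and (24) give $\mathbb ED\ge c\,\zeta^{-1/3}J\delta$. By Equation (19), we can choose $\zeta$, depending only on $A$ and $\kappa$, so that

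$$\mathbb E[D-A\,\Delta(\mu,\nu)]\ge J\delta=\zeta J^2/n.$$

Some value of $\xi$ attains at least this average. Its simulator satisfies Equation (7). ∎

## S5. Bounds on the computational gain

*Proof of Corollary 2.* Theorem 1(b) and Equation (8) give $v_L\max(1,p_Lc_L)\ge c>0$ for large $L$. The same bound applies to the average of any number of independent copies of $T_L$. Averaging leaves the product of variance and cost unchanged, and enough copies have effort at least one. Hence $v_Lc_L\ge c/p_L$, which proves the first assertion.

For the remaining assertions, define

$$\phi_\ell(\theta,\rho)=p_\ell^{-1}\,\mathbb 1\{\rho<\epsilon_\ell\}\,(f(\theta)-\mu_\ell f),\qquad\phi_{-1}=0.$$

Take norms and inner products under the distribution of $(\theta,\rho)$ with $\theta$ drawn from the prior.

Apply Lemma 2 to the accepted samples used by $T_\ell$, with $g=\phi_\ell-\phi_{\ell-1}$. This function has mean zero and vanishes on rejected simulations. Wald's identity gives $\mathcal I=c_\ell\|g\|_2^2$.

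For each posterior $\mu_j$ appearing in the mean of $T_\ell$, the derivative of $\mu_jf$ at $t=0$ is $\langle\phi_j,g\rangle$. The derivative of $\mathbb E_tT_\ell$ is therefore $\|g\|_2^2$, and Lemma 2 gives

$$v_\ell c_\ell\ge\|\phi_\ell-\phi_{\ell-1}\|_2^2.$$

By the Cauchy–Schwarz and triangle inequalities,

$$\Big(\sum_\ell v_\ell\Big)\Big(\sum_\ell c_\ell\Big)\ge\Big(\sum_{\ell=0}^L\|\phi_\ell-\phi_{\ell-1}\|_2\Big)^2\ge\|\phi_L\|_2^2=\frac{V_L}{p_L}.\tag{25}$$

Thus $G_L\le1$.

Finally, the acceptance events are nested, so $\langle\phi_\ell,\phi_{\ell-1}\rangle=V_\ell/p_{\ell-1}$. With $V_\infty>0$ the variance of $f$ under $\mu_\infty$,

$$p_\ell\|\phi_\ell-\phi_{\ell-1}\|_2^2=V_\ell+\frac{p_\ell}{p_{\ell-1}}(V_{\ell-1}-2V_\ell)\longrightarrow(1-K^{-\gamma})V_\infty.$$

For each fixed $k$, we have $p_L/p_{L-k}\to K^{-\gamma k}$. Fatou's lemma, applied to the middle term of Equation (25), gives

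$$\liminf_{L\to\infty}\frac1{G_L}\ge(1-K^{-\gamma})\Big(\sum_{k\ge0}K^{-\gamma k/2}\Big)^2=\frac{1+K^{-\gamma/2}}{1-K^{-\gamma/2}}.$$

This is Equation (9). ∎
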